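\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{LE}{Lemma}[section]
\newtheorem{THM}[LE]{Theorem}
\newtheorem{CO}[LE]{Corollary}
\newenvironment{PROOF}{\noindent{\sc Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\lo}{\lambda^{\mathrm{lo}}}
\newcommand{\hi}{\lambda^{\mathrm{hi}}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Sharp limits to de-risking multicommodity flows in acyclic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The de-risking method of Bienstock and Sisson either cuts the risk of an optimal solution to a fraction $\hi$ of its value at small cost, or shows that a smaller fraction $\lo$ is out of reach. We determine how close $\lo$ and $\hi$ can be in a polynomial-time method, when risk is the amount of a multicommodity flow lost after an adversary halves the capacity of $k$ arcs of an acyclic network. Minimizing the largest excess load on an arc suffices when $\hi/\lo\ge k^2$, and when $\hi/\lo\ge k$ if the nominal risk is known. With $k$ part of the input, neither threshold can be lowered by any constant factor unless P $=$ NP, even for three commodities. A similar limit holds unconditionally for formulations. With $N$ arcs, $N+1$ linear inequalities represent the risk within a factor $k$. For each large fixed $k$, a factor $(1-\eps)k$ can require a linear or semidefinite formulation of size $N^{\Omega_\eps(k)}$, which matches enumeration of all attacks up to a constant in the exponent.
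\end{abstract}

\section{Introduction}
Let $x^*$ be an optimal solution to $\min\{c(x):x\in P\}$, with $c(x^*)>0$, and let the \emph{impact} function $\Phi(x)\ge0$ measure the risk carried by $x$. Given $0<\lo<\hi<1$, $\xi>0$ and $\gamma\ge1$, the \emph{de-risking problem} is to do one of the following:
\begin{itemize}
\item[(i)] return $\hat x\in P$ with $\Phi(\hat x)\le\hi\Phi(x^*)$ and $c(\hat x)\le(1+\gamma\xi)c(x^*)$, or
\item[(ii)] report, correctly, that no $x\in P$ has $\Phi(x)\le\lo\Phi(x^*)$ and $c(x)\le(1+\xi)c(x^*)$.
\end{itemize}
We write $\rho\doteq\hi/\lo$. For fixed $\hi$ the problem gets harder as $\rho$ decreases.

Bienstock and Sisson \cite[Theorem 2.8 and Lemma 2.10]{BS} introduced this problem. Under general conditions their cutting-plane algorithm solves it, within tolerances, for every $\rho>1$ and $\gamma=\rho/(\rho-1)$. The guarantee is finite termination, and each iteration calls a \emph{boosting} step that in effect evaluates $\Phi$. We ask for which $\rho$ the guarantee can be upgraded to polynomial time, by any method. We also ask how well $\Phi$ can be represented in a master problem of moderate size.

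\subsection{Motivation}
A premise of \cite{BS} is that concentration is a useful stand-in for risk. Its logistical experiments ship many commodities over several time periods and reduce the heaviest shipment on a link in a period \cite[Section 3.1]{BS}. Its Section 2.3.2 gives an explicit model of risk for one commodity. There an adversary halves the capacity of a few arcs, and the flow may then be rerouted within the loads originally chosen. We apply that model to several commodities. We take the network to be acyclic, as is any time-expanded network with positive transit times.

The network has $N$ arcs, with capacities $u_e$ and nonnegative linear costs; parallel arcs are allowed. Commodity $j$ must send $M_j$ units from $s_j$ to $t_j$. The set $P$ consists of the fractional multicommodity flows $x=(x^j)$ whose \emph{loads} $x_e\doteq\sum_jx^j_e$ satisfy $x_e\le u_e$.

An \emph{attack} is a set $A$ of at most $k$ arcs. It leaves effective capacity $\min\{x_e,u_e/2\}$ on $e\in A$, and $x_e$ on $e\notin A$. A \emph{recourse} consists of $s_j$--$t_j$ flows $f^j$, of values $|f^j|\le M_j$, whose sum respects the effective capacities. We set
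\[
\loss(x,A)\ \doteq\ \min_{\text{recourse }f}\ \sum_j\big(M_j-|f^j|\big),\qquad
\Phi(x)\ \doteq\ \max_{|A|\le k}\loss(x,A).
\]

\subsubsection{Discussion of two elementary approaches}
{\bf 1. Enumeration.} One copy of the recourse problem for each attack represents $\Phi$ exactly. For a fixed number of commodities this takes $O(N^{k+1})$ linear constraints.

\medskip\noindent
{\bf 2. Concentration.} Define the \emph{excess} of an arc, and the largest excess, by
\[
w_e(x)\ \doteq\ [x_e-u_e/2]^+,\qquad W(x)\ \doteq\ \max_ew_e(x).
\]
The function $W$ needs only $N+1$ inequalities, and $W\le\Phi\le kW$ (Lemma \ref{le:proxy}). It takes no account of the topology, the commodities or the recourse. One might therefore expect a more careful method to do much better at moderate expense.

\subsubsection{Our results}
We show that in the worst case no such method exists.
\begin{itemize}
\item[(a)] Minimizing $W$ solves the de-risking problem when $\rho\ge k^2$. If $\Phi(x^*)$ is supplied, or if the statement in (ii) is promised to be false, then $\rho\ge k$ suffices (Corollary \ref{co:alg}).
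\item[(b)] Suppose P $\ne$ NP and $k$ is part of the input. With three commodities, no polynomial-time algorithm handles $\rho=(1-\eps)k^2$. None handles $\rho=(1-\eps)k$ even when given both $\Phi(x^*)$ and the promise (Theorem \ref{thm:hard}). With two commodities, none handles $\rho=\lfloor k^{2-\eps}\rfloor$ (Theorem \ref{thm:two}).
\item[(c)] Unconditionally, for every large fixed $k$ there are arbitrarily large three-commodity networks on which any linear or semidefinite formulation that represents $\Phi$ within a factor $(1-\eps)k$ has size $N^{\Omega_\eps(k)}$ (Theorem \ref{thm:size}).
\end{itemize}
Item (a) is elementary; the contribution is (b) and (c). We make no hardness claim for a single commodity.

The obstacle to a lower bound is that the recourse has no spare capacity, since every arc is full at its own load. We use one commodity as a filler, which holds capacity that the others can take over. The network is arranged so that, whenever the other commodities can be rerouted, dropping a \emph{single} path of filler absorbs the damage at all $k$ attacked arcs. Section \ref{sec:alg} gives this construction and proves (a) and (b). Section \ref{sec:form} proves (c).

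\subsection{Review of prior work}
Rerouting within the original loads is the adaptive flow model of Bertsimas, Nasrabadi and Stiller \cite{BNS}, who treat one commodity and complete arc failures. They prove strong NP-hardness and give an approximation based on linear programming. For fixed $k$, a polynomial-size linear program is given in \cite{RWPP}. Hardness results for the path model, which has no rerouting, appear in \cite{DM,Mat}.

The closest lower bound concerns network flow interdiction \cite{Wood}. Chestnut and Zenklusen \cite[Proposition 9]{CZ}, using \cite{Zen}, observe that it is NP-hard to decide whether an adversary can reduce the maximum flow at all. That rules out every approximation factor for the amount lost. The result depends on spare capacity, and by Lemma \ref{le:proxy} it has no counterpart in our model. We are not aware of an earlier approximation threshold, or an earlier bound on formulation size, for the function $\Phi$ studied here.

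Several ingredients are borrowed. Letting one commodity block the routes of another goes back to Even, Itai and Shamir \cite{EIS}. The encoding of constraints by locally satisfying assignments is from \cite{FGLSS}. Lemma \ref{le:cover} is in the spirit of the hardness of max-min set cover due to Feige, Jain, Mahdian and Mirrokni \cite{FJMM}. The use of cliques in Theorem \ref{thm:two} follows \cite{Wood,Zen}. Lemma \ref{le:prune} is the standard pruning argument for selective and membership comparable sets \cite{Sel,BKS,Ogi}. Section \ref{sec:form} rests on theorems of Lee, Raghavendra and Steurer \cite{LRS}, Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}.

\section{An algorithm and matching lower bounds}\label{sec:alg}
Algorithm \ref{alg:max} solves one linear program and never computes an attack.

\begin{algorithm}[h]
\caption{MAX-EXCESS}\label{alg:max}
\begin{algorithmic}[1]
\State Let $\hat x$ minimize $W(x)$ subject to $x\in P$ and $c(x)\le(1+\xi)c(x^*)$.
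\State Set $V=\Phi(x^*)$ if this value is supplied, and $V=W(x^*)$ otherwise.
\State If $kW(\hat x)\le\hi V$, return $\hat x$. Otherwise report (ii).
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{alg:max}}
\begin{LE}\label{le:proxy}
For $x\in P$ we have $\loss(x,A\cup\{e\})\le\loss(x,A)+w_e(x)$, and $W(x)\le\Phi(x)\le kW(x)$.
\end{LE}
\begin{PROOF}
A recourse for $A$ exceeds $u_e/2$ on $e$ by at most $w_e(x)$. Deleting that much flow along paths through $e$ gives the first inequality. Since $\loss(x,\emptyset)=0$, it follows that $\Phi\le kW$.

Now let $f$ be a recourse for $\{e\}$, and let $y\ge0$ be the load of $x$ minus the load of $f$. Then $y_e\ge w_e(x)$. Let $U$ be the initial segment of a topological order that ends at the tail of $e$. No arc enters $U$, so $y_e$ is at most the net outflow of $y$ from $U$. That outflow is at most $\sum_j(M_j-|f^j|)$. Hence $\Phi(x)\ge w_e(x)$.
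\end{PROOF}

\begin{CO}\label{co:alg}
Algorithm \ref{alg:max} solves the de-risking problem with $\gamma=1$ if $\rho\ge k^2$, or if $\rho\ge k$ and $\Phi(x^*)$ is supplied. If $\rho\ge k$ and the statement in (ii) is false, the vector $\hat x$ of line 1 satisfies (i).
\end{CO}
\begin{PROOF}
A returned vector has $\Phi(\hat x)\le kW(\hat x)\le\hi V\le\hi\Phi(x^*)$. If (ii) is reported, every $x$ within the cost bound has $\Phi(x)\ge W(\hat x)>\hi V/k$. Under either hypothesis $\hi V/k\ge\lo\Phi(x^*)$. Finally, if $x$ violates (ii), then $\Phi(\hat x)\le kW(x)\le k\Phi(x)\le k\lo\Phi(x^*)$.
\end{PROOF}

\subsection{A family of networks}\label{subsec:net}
Fix $k$ and a rational $0<\eps<1/4$. A \emph{bundle} of capacity $C$ consists of $\lceil Ck/\eps\rceil$ equal parallel arcs with total capacity $C$. By Lemma \ref{le:proxy}, the bundle arcs in an attack add at most $\eps$ to the loss.

A \emph{block} $B$ consists of a set of \emph{items}, a family $\cT_B$ of nonempty sets of these items, called \emph{tracks}, an \emph{allowance} $0\le D_B\le|\cT_B|$, and a \emph{scale} $\sigma_B\ge1$. Given a list of blocks, number their items $1,\dots,n$, block by block. Let $\sigma_i$ be the scale of the block containing $i$. Write $\sigma(F)=\sum_{i\in F}\sigma_i$ and $M_1=2\sum_{i=1}^n\sigma_i$.

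The network has terminals $s_j,t_j$ for $j=1,2,3$, nodes $b_0,\dots,b_n$ and $v_1,\dots,v_n$, and two nodes $p_B,p'_B$ for each block. The arcs in 1 below are single arcs, and everything else is a bundle.
\begin{enumerate}
\item For each item, an arc $a_i=(b_{i-1},v_i)$ of capacity $2\sigma_i$.
\item $(s_1,b_0)$ of capacity $M_1$, and each $(v_i,t_1)$ of capacity $2\sigma_i$.
\item The path $s_3,b_0,b_1,\dots,b_n,t_3$ of capacity $2M_1$; each $(v_i,b_i)$ of capacity $\sigma_i$; and $(s_3,t_3)$ of capacity $k$.
\item For each block, $(s_2,p_B)$ and $(p'_B,t_2)$, of capacity $\sigma_B(|\cT_B|-D_B)$.
\item For each track $h=\{i_1<\dots<i_r\}\in\cT_B$, a path
\[
p_B,\ g_{h,i_1},\ g'_{h,i_1},\ \dots,\ g_{h,i_r},\ g'_{h,i_r},\ p'_B
\]
with new inner nodes, together with $(b_0,g_{h,i})$ and $(g'_{h,i},v_i)$ for $i\in h$. All of these have capacity $\sigma_B$. We call $(g_{h,i},g'_{h,i})$ the \emph{gate} of $i$ on $h$.
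\item At each nonterminal node, a bundle from $s_3$ or to $t_3$ that makes the total entering and leaving capacities equal.
\end{enumerate}
The demand $M_j$ is the total capacity leaving $s_j$ in 1--6. After fixing the demands, we may add \emph{optional} bundles of two kinds:
\begin{itemize}
\item a \emph{relief bundle} for item $i$, parallel to $a_i$ and of capacity $\sigma_i$;
\item a \emph{reserve path} $s_3,p_B,p'_B,t_3$ for block $B$, of capacity $k$.
\end{itemize}
For $x\in P$, let $\beta_i$ be the load on the relief bundle of $i$, and $r_B$ the load on $(p_B,p'_B)$. These are zero if the bundle is absent.

The network is acyclic. A topological order lists the sources, $b_0$, the nodes $p_B$, the inner nodes of each track in path order, the nodes $p'_B$, then $v_1,b_1,\dots,v_n,b_n$, and finally the sinks.

Define $x^*$ as follows. Commodity 1 sends $2\sigma_i$ units along $s_1,b_0,\dots,b_{i-1},v_i,t_1$, using $a_i$. Commodity 2 fills the bundles in 4 and is spread evenly over the tracks of each block. Commodity 3 takes all the capacity that remains in 1--6; by 6 this is an $s_3$--$t_3$ flow of value $M_3$. Thus $x^*$ saturates 1--6 and leaves the optional bundles empty.

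Arcs leaving a source cost 1 per unit. Relief bundles and the bundles $(p_B,p'_B)$ have positive costs, specified later. All other arcs are free. Hence $x^*$ is optimal, with cost $c^*=M_1+M_2+M_3$.

Let $0\le\beta_i\le\sigma_i$, $r_B\ge0$ and $\sum_Br_B\le k$. We denote by $x(\beta,r)\in P$ the flow obtained from $x^*$ by moving $\beta_i$ units from $a_i$ to its relief bundle, and $r_B$ units from $(s_3,t_3)$ to the reserve path of $B$.

\begin{LE}\label{le:low}
Let $F$ be a set of at most $k$ items of a block $B$ that meets each track at most once. Then every $x\in P$ satisfies
\[
\Phi(x)\ \ge\ \sum_{i\in F}(\sigma_B-\beta_i)\ -\ \sigma_BD_B\ -\ r_B .
\]
\end{LE}
\begin{PROOF}
Attack the arcs $a_i$, $i\in F$. Select the following arcs.
\begin{itemize}
\item The bundle $(v_i,t_1)$ for $i\notin F$, and $a_i$ with its relief bundle for $i\in F$. Their effective capacity is at most $M_1-\sum_{i\in F}(\sigma_B-\beta_i)$.
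\item One gate on each track of $B$, namely the gate of the item in $F$ if there is one; the bundle $(p_B,p'_B)$; and $(s_2,p_{B'})$ for all $B'\ne B$. Their effective capacity is at most $M_2+\sigma_BD_B+r_B$.
\end{itemize}
An $s_1$--$t_1$ path ends with some $(v_i,t_1)$. It reaches $v_i$ through $a_i$, the relief bundle of $i$, or a gate of $i$. So it contains a selected arc. No $v_i$ can reach $t_2$, so an $s_2$--$t_2$ path crosses a block $B'$ along one whole track or along $(p_{B'},p'_{B'})$. It too contains a selected arc. Commodities 1 and 2 together therefore deliver at most the sum of the two capacities above.
\end{PROOF}

\begin{LE}\label{le:up}
Let $x=x(\beta,r)$, let $A$ be an attack, and let $F=\{i: a_i\in A,\ \beta_i<\sigma_i\}$. Suppose $F$ is the disjoint union of $F'$ and $F''$, where every item of $F'$ precedes every item of $F''$. Suppose also that, in each block $B$, the items of $F'$ are covered by at most $D_B+r_B/\sigma_B$ tracks. Then
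\[
\loss(x,A)\ \le\ \Lambda+\eps,\qquad\text{where}\quad \Lambda\doteq\max\Big\{\max_{i\in F'}\sigma_i,\ \sigma(F'')\Big\}.
\]
\end{LE}
\begin{PROOF}
An arc $a_i$ with $\beta_i=\sigma_i$ has no excess. By Lemma \ref{le:proxy} it thus suffices to find a recourse of loss $\Lambda$ for the attack $\{a_i:i\in F\}$. Regard $a_i$ and its relief bundle as one arc. It has load $2\sigma_i$, and effective capacity at least $\sigma_i$ when attacked.

\emph{Commodity 2.} In block $B$, the tracks outside the cover and the bundle $(p_B,p'_B)$ have total load at least $\sigma_B(|\cT_B|-D_B)$. Let $f^2$ route the full demand on them.

\emph{Commodity 1.} Let $f^1$ send $2\sigma_i$ units along the original path of each $i\notin F$, and $\sigma_i$ units along that of each $i\in F$. For each $i\in F'$, choose a covering track $h\ni i$ and send another $\sigma_i$ units along $s_1,b_0,g_{h,i},g'_{h,i},v_i,t_1$. Then $|f^1|=M_1-\sigma(F'')$.

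\emph{Capacity left idle.} Define a flow $y$ that brings $\sigma(F'')$ units from $s_1$ and $\Lambda-\sigma(F'')$ units from $s_3$ to $b_0$, and moves them along $b_0,\dots,b_n$. At $i\in F'$, $\sigma_i$ of these units take the detour $b_{i-1},v_i,b_i$. This is possible because all $\Lambda\ge\sigma_i$ units are still present. At $i\in F''$, $\sigma_i$ units leave along $b_{i-1},v_i,t_1$. The remainder leaves through $(b_n,t_3)$.

\emph{Commodity 3.} Let $f^3$ be the load of $x$ minus $f^1+f^2+y$. The sum $f^1+f^2+y$ equals the load on the arcs in 1, 2 and 4. It is at most $M_1+\Lambda\le2M_1$ on the path in 3, at most $\sigma_i$ on $(v_i,b_i)$, at most $\sigma_B$ on the bundles in 5, at most $r_B$ on $(p_B,p'_B)$, and zero elsewhere. So $f^3\ge0$. Also, $f^3$ is conserved at nonterminal nodes and vanishes on all arcs at $s_1,t_1,s_2,t_2$. It is therefore an $s_3$--$t_3$ flow, of value $M_3-\Lambda+\sigma(F'')$.

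The sum $f^1+f^2+f^3$ is the load of $x$ minus $y$, which equals $\sigma_i$ on each attacked arc. So $f$ is a recourse, and its loss is $\Lambda$.
\end{PROOF}

\noindent{\bf Example.} Take one block of scale 1 whose items form a $k\times k$ array, with the rows as tracks and allowance 1. At $x^*$ every $a_i$ has excess 1. Attacking a row loses at most $1+\eps$ units, while attacking a column loses at least $k-1$.

\subsection{Choosing the blocks}
By a \emph{CSP} $\Gamma$ we mean a list of $k$ constraints over a finite alphabet, each involving at most three variables. Its \emph{value} is the largest fraction of the constraints satisfied by one assignment. Put
\[
\tau\doteq\lceil2/\eps\rceil,\qquad \delta\doteq\eps/(2\tau^3).
\]
An \emph{item} of $\Gamma$ is a constraint together with an assignment to its variables that satisfies it. The \emph{tracks} of $\Gamma$ are the singletons, and the sets of $\tau$ items that give $\tau$ different values to some common variable. The \emph{block of $\Gamma$} has these items and tracks, and allowance $\eps k$. We form this block only when every constraint has at least one item, so that there are at least $k$ tracks.

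\begin{LE}\label{le:cover}
(a) The $k$ items that agree with a satisfying assignment of $\Gamma$ meet each track at most once. (b) If $\Gamma$ has value at most $\delta$, every set of at most $k$ items is covered by at most $\eps k$ tracks.
\end{LE}
\begin{PROOF}
Two items of one track disagree on a variable, which proves (a). For (b), repeatedly remove from the set a track of size $\tau$ contained in it. This happens at most $k/\tau\le\eps k/2$ times. The remaining set $F_0$ gives each variable fewer than $\tau$ values. Assign each variable one of these values, independently and uniformly (arbitrarily if there is none). Each item of $F_0$ agrees with the assignment with probability at least $\tau^{-3}$. The agreeing items belong to distinct constraints, all satisfied. Hence $|F_0|\le\tau^3\delta k=\eps k/2$, and we cover $F_0$ by singletons.
\end{PROOF}

We use the hardness of Label Cover \cite{ALMSS,Raz}. For every fixed $\delta>0$, there is a polynomial-time map from 3SAT formulas to CSPs with two-variable constraints over a fixed alphabet, each constraint being individually satisfiable. Satisfiable formulas are mapped to CSPs of value 1, and unsatisfiable formulas to CSPs of value at most $\delta$. By repeating constraints, we may assume that the CSPs of a fixed number of formulas have the same number $k$ of constraints, and that $k$ exceeds any given constant. All scales below are polynomially bounded, so the networks have polynomial size.

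\begin{CO}\label{co:boost}
For acyclic networks with three commodities and $k$ part of the input, it is NP-hard to distinguish $\Phi(x^*)\le(1+\eps)W(x^*)$ from $\Phi(x^*)\ge(1-\eps)kW(x^*)$.
\end{CO}
\begin{PROOF}
Use the block of one such CSP at scale 1, so that $W(x^*)=1$. Apply Lemma \ref{le:cover} together with Lemma \ref{le:low}, or with Lemma \ref{le:up} and $F''=\emptyset$.
\end{PROOF}

\subsection{The thresholds $k^2$ and $k$}
Corollary \ref{co:boost} concerns the boosting step. A de-risking algorithm might avoid evaluating $\Phi$, so a further argument is needed. We place several CSPs in one network.

\begin{LE}\label{le:prune}
Fix $J\ge2$. Suppose a polynomial-time procedure, given 3SAT formulas $\psi_1,\dots,\psi_J$, outputs an index $j$ for which the statement ``$\psi_j$ is the only satisfiable formula in the list'' is false. Then P $=$ NP.
\end{LE}
\begin{PROOF}
Start with a list holding one formula. For each variable in turn, replace every formula in the list by its two restrictions. Then, while the list has $J$ or more members, apply the procedure to $J$ of them and delete the one it names. Neither operation changes whether the list contains a satisfiable formula. The list never exceeds $2J$ members, and at the end they are all constants.
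\end{PROOF}

\begin{THM}\label{thm:hard}
Fix rationals $0<\eps<1$, $0<\hi<1$, $\xi>0$ and $\gamma\ge1$. Consider acyclic networks with three commodities, with $k$ part of the input. Unless P $=$ NP:
\begin{itemize}
\item[(a)] No polynomial-time algorithm solves the de-risking problem with $\rho=(1-\eps)k^2$, even if the cost bound in (i) is dropped.
\item[(b)] No polynomial-time algorithm achieves (i) with $\rho=(1-\eps)k$, even if $\Phi(x^*)$ is supplied and the statement in (ii) is promised to be false.
\end{itemize}
\end{THM}
\begin{PROOF}
Decreasing $\eps$ strengthens both claims. We may therefore assume $\eps<1/4$ and $\hi\le1-3\eps$, and prove them with $1-4\eps$ in place of $1-\eps$.

\medskip\noindent
(a) Let $\Gamma_1,\Gamma_2$ be the CSPs of two formulas. List first the block of $\Gamma_1$, at scale $\sigma=(1-2\eps)k/\hi\ge k$, and then the block of $\Gamma_2$, at scale 1. The only optional bundles are relief bundles for the first block. Price them so that filling all of them costs $\xi c^*$.

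Suppose only $\Gamma_2$ is satisfiable. By Lemmas \ref{le:cover}(a) and \ref{le:low}, every $x\in P$ has $\Phi(x)\ge(1-\eps)k$. Given an attack on $x^*$, let $F'$ and $F''$ be its items in the first and second block. Lemmas \ref{le:cover}(b) and \ref{le:up} give $\Phi(x^*)\le\max\{\sigma,k\}+\eps=\sigma+\eps$. Hence
\[
\hi\Phi(x^*)\ <\ (1-2\eps)k+\eps\ \le\ (1-\eps)k,
\]
and outcome (i) is impossible at any cost.

Suppose only $\Gamma_1$ is satisfiable. Then $\Phi(x^*)\ge\sigma(1-\eps)k$ by Lemma \ref{le:low}, so
\[
\lo\Phi(x^*)\ \ge\ \frac{(1-2\eps)(1-\eps)k^2}{\rho}\ =\ \frac{(1-2\eps)(1-\eps)}{1-4\eps}\ \ge\ 1+\eps .
\]
The flow that fills all relief bundles costs $(1+\xi)c^*$. By Lemmas \ref{le:cover}(b) and \ref{le:up}, with $F''=\emptyset$, its impact is at most $1+\eps$. So outcome (ii) is impossible.

Run the algorithm. Output the index 2 on outcome (i), and the index 1 on outcome (ii). Lemma \ref{le:prune} applies.

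\medskip\noindent
(b) Fix $J>2\gamma/\eps$. Take the blocks $B_1,\dots,B_J$ of the CSPs of $J$ formulas, at scale 1, each with a reserve path. The bundles $(p_B,p'_B)$ cost $\xi c^*/(2k)$ per unit. Add a block $B_0$ with $k$ items, no tracks, allowance 0 and scale $\sigma=(1-3\eps)/\hi\ge1$. Only the items of $B_0$ have relief bundles, and filling all of them costs $\xi c^*/2$.

Lemma \ref{le:low} applied to $B_0$ gives $\Phi(x^*)\ge\sigma k$, and Lemma \ref{le:proxy} gives the reverse inequality. So we can supply $\Phi(x^*)=\sigma k$. Note that
\[
\hi\Phi(x^*)=(1-3\eps)k,\qquad \lo\Phi(x^*)=\frac{1-3\eps}{1-4\eps}\ \ge\ 1+\eps .
\]

Suppose formula $j$ is the only satisfiable one. Fill the relief bundles and set $r_{B_j}=k$. This flow costs $(1+\xi)c^*$. Attacked items in $B_j$ are covered by at most $k$ singletons, and those in the other CSP blocks are covered as in Lemma \ref{le:cover}(b). By Lemma \ref{le:up} the impact is at most $1+\eps$. Thus the promise holds, and the algorithm returns some $\hat x$ satisfying (i). Lemma \ref{le:low} then gives
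\[
(1-3\eps)k\ \ge\ \Phi(\hat x)\ \ge\ (1-\eps)k-r_{B_j}(\hat x),
\]
so $r_{B_j}(\hat x)\ge2\eps k$. On the other hand, the cost bound gives $\sum_Br_B(\hat x)\le2\gamma k$, so the smallest of the $J$ reserve loads is less than $\eps k$.

Run the algorithm for its allotted time. If it returns a flow, output an index with smallest reserve load; otherwise output any index. If exactly one formula is satisfiable, we have just seen that its index is not the one output. Lemma \ref{le:prune} applies.
\end{PROOF}

\noindent{\bf Remark.} An algorithm for a given ratio also handles every larger ratio with the same $\hi$. So Theorem \ref{thm:hard} covers all fixed constants $0<\lo<\hi<1$, including the choices made in \cite{BS}. The square in (a) arises because the target is stated relative to $\Phi(x^*)$. One factor $k$ is lost in estimating the best attainable impact, and another in estimating the nominal impact.

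\subsubsection{Note: the case of two commodities}
With two commodities we obtain the optimal exponent of $k$, though not the sharp constant.

\begin{THM}\label{thm:two}
With the constants fixed as in Theorem \ref{thm:hard}, and unless P $=$ NP, no polynomial-time algorithm solves the de-risking problem with $\rho=\lfloor k^{2-\eps}\rfloor$ on acyclic networks with two commodities.
\end{THM}
\begin{PROOF}
Assume $\eps<1/4$. Reduce two formulas to graphs $G_1,G_2$, each having an $m$-clique exactly when its formula is satisfiable. By adding universal vertices we may use the same $m\ge4$ for both. Let $L$ be the least multiple of $m$ with $L^\eps\ge4m^4/(\hi(1-\hi))$. Put $k=L\binom m2$ and $\kappa=(k-L)/m$. Then $\kappa$ is an integer and $\kappa\ge L$.

The items of a graph are $L$ copies of each of its edges. Let $R$ be a set of at most $k$ items, with set of endpoints $U$. We claim that $|R|\le\kappa|U|$ unless $U$ is an $m$-clique.
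\begin{itemize}
\item If $|U|<m$, then $|R|\le L|U|(m-2)/2\le\kappa|U|$.
\item If $|U|=m$ and $U$ is not a clique, then $|R|\le k-L=\kappa m$.
\item If $|U|>m$, then $|R|\le k=\kappa m+L\le\kappa|U|$.
\end{itemize}
For an $m$-clique we have $|R|\le\kappa|U|+L$. Call a set of items \emph{assignable} if each item can be assigned to one of its endpoints, with at most $\kappa$ items per vertex. By the deficiency form of Hall's theorem, every set of at most $k$ items becomes assignable after deleting at most $L$ of them. If there is no $m$-clique, no deletion is needed.

Build the network of Section \ref{subsec:net} without commodity 2 and without steps 4 and 5. The items of $G_1$ have scale $\sigma=(1-\hi)L/2\ge1$, and relief bundles of total cost $\xi c^*$. The items of $G_2$ have scale 1 and no relief. Before step 6, make each vertex $d$ of either graph a node. Add a bundle $(b_0,d)$ of capacity $\sigma_B\kappa$, and a bundle $(d,v_i)$ of capacity $\sigma_B$ for each item $i$ incident to $d$, where $\sigma_B$ is the scale of that graph.

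The proof of Lemma \ref{le:up}, with $F''=\emptyset$, applies whenever $F'$ is assignable in each graph: send the extra $\sigma_i$ units through the assigned vertex instead of a gate. Conversely, attack the set $F$ of all $k$ items of an $m$-clique $U$. Every $s_1$--$t_1$ path uses $(v_i,t_1)$ with $i\notin F$, or $a_i$ or its relief bundle with $i\in F$, or $(b_0,d)$ with $d\in U$. If these relief bundles are empty or absent, the loss is therefore at least $\sigma_B(k-\kappa m)=\sigma_BL$.

Suppose only $G_2$ has an $m$-clique. Every $x\in P$ has $\Phi(x)\ge L$. Charging the deleted items by Lemma \ref{le:proxy} gives $\Phi(x^*)\le\sigma+L+\eps\le(2-\hi)L$. As $\hi(2-\hi)<1$, outcome (i) is impossible.

Suppose only $G_1$ has an $m$-clique. Then $\Phi(x^*)\ge\sigma L$, and filling the relief bundles gives impact at most 2. Since $\rho\le m^4L^{2-\eps}\le\hi(1-\hi)L^2/4$, we have $\lo\Phi(x^*)\ge2$. So outcome (ii) is impossible. We conclude by Lemma \ref{le:prune}, as before.
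\end{PROOF}

\section{Size of formulations}\label{sec:form}
We now drop all complexity assumptions. A \emph{formulation of size $R$} is a set
\[
Q=\{(x,\Phi_L):\ \mathcal A(x,\Phi_L,\omega)\succeq0\ \text{ for some }\omega\},
\]
where $\mathcal A$ is an affine map into the symmetric matrices of order $R$, and $\omega$ is a vector of auxiliary variables. A system of $R$ linear inequalities is the diagonal case. We say that $Q$ \emph{represents $\Phi$ within a factor $\varrho$} if, for all $x\in P$,
\begin{equation}\label{eq:rep}
\Phi_L\ge\Phi(x)\quad\Longrightarrow\quad(x,\Phi_L)\in Q\quad\Longrightarrow\quad\varrho\,\Phi_L\ge\Phi(x).
\end{equation}
The first implication says that $Q$ is a relaxation, as is any master problem made of valid cuts. By Lemma \ref{le:proxy}, the $N+1$ inequalities $\Phi_L\ge0$ and $\Phi_L\ge x_e-u_e/2$ achieve $\varrho=k$.

\subsection{Preliminaries}
The \emph{psd rank} of a nonnegative matrix $(S_{ij})$ is the least $r$ such that $S_{ij}=\operatorname{tr}(X_iY_j)$ for positive semidefinite matrices $X_i,Y_j$ of order $r$. The \emph{sos degree} of $f:\{0,1\}^\mu\to\mathbb R_+$ is the least $d$ such that, on $\{0,1\}^\mu$, $f$ is a sum of squares of polynomials of degree at most $d/2$. A \emph{pseudo-expectation of degree $d$} is a linear functional $\tilde E$ on the functions of degree at most $d$, with $\tilde E1=1$ and $\tilde Eg^2\ge0$ whenever $\deg g\le d/2$. We use three published results.
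\begin{itemize}
\item[(F1)] (Factorization; see \cite{FGPRT}.) Let $K$ be a linear image of an affine section of the cone of positive semidefinite matrices of order $r$. Given finitely many points of $K$ and finitely many linear inequalities valid for $K$, the matrix of slacks has psd rank at most $r+1$.
\item[(F2)] (\cite{LRS}.) Let $f:\{0,1\}^\mu\to\mathbb R_+$ have sos degree $d+2$. For $m\ge2\mu$, consider the matrix with entries $f(z_I)$, where $I$ ranges over the $\mu$-subsets of $\{1,\dots,m\}$, $z$ ranges over $\{0,1\}^m$, and $z_I$ is the restriction of $z$ to $I$. Its psd rank is at least $C_f\,(m/\log m)^{d/4}$, where $C_f>0$ depends only on $f$.
\item[(F3)] (\cite{Gri,Sch}.) For every positive integer $\Delta$ there is $\alpha>0$ with the following property. Draw $\Delta\nu$ equations modulo 2 in $\nu$ variables, each on three random variables and with a random right-hand side. With probability tending to 1 as $\nu\to\infty$, some pseudo-expectation of degree at least $\alpha\nu$ gives the value 1 to the indicator of every equation.
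\end{itemize}

\begin{LE}\label{le:xor}
There are an integer $\ell$ and a number $\alpha'>0$, depending only on $\eps$, such that the following holds for all large $k$. There is a system of $k$ equations $\zeta_p+\zeta_{p'}+\zeta_{p''}=\text{constant}$, in unknowns $\zeta_1,\dots,\zeta_\nu\in\mathbb F_2^\ell$, for which the number $\sat(\zeta)$ of satisfied equations never exceeds $\delta k$, and
\[
f(\zeta)\ \doteq\ (1-2\eps)k-\sat(\zeta)
\]
is a nonnegative function on $\{0,1\}^{\ell\nu}$ of sos degree at least $\alpha'k+2$.
\end{LE}
\begin{PROOF}
Choose $\ell$ with $2^{-\ell}\le\delta/2$, an integer $\Delta\ge2\ell/\delta^2$, and $\nu=\lfloor k/\Delta\rfloor$. Draw the triples and the right-hand sides at random. For fixed $\zeta$, Hoeffding's inequality gives $\Pr[\sat(\zeta)>\delta k]\le e^{-\delta^2k/2}\le e^{-\ell\nu}$. There are $2^{\ell\nu}$ choices of $\zeta$. So with probability tending to 1 we have $\sat\le\delta k$ everywhere, and hence $f\ge0$.

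Each of the $\ell$ coordinates gives a random system of $k\le2\Delta\nu$ equations modulo 2. Apply (F3) with $2\Delta$; deleting equations preserves its conclusion. With probability tending to 1, all $\ell$ systems have pseudo-expectations of degree at least $\alpha\nu$. Their product $\tilde E$ is a pseudo-expectation of degree at least $\alpha\nu$ on $\{0,1\}^{\ell\nu}$, because its moment matrix is a principal submatrix of the Kronecker product of theirs.

The indicator of an equation over $\mathbb F_2^\ell$ is the product of its $\ell$ coordinate indicators, and has degree at most $3\ell\le\alpha\nu$. Thus $\tilde E\sat=k$ and $\tilde Ef<0$. The sos degree of $f$ therefore exceeds $\alpha\nu$, and we may take $\alpha'=\alpha/(2\Delta)$.
\end{PROOF}

\subsection{The lower bound}
\begin{THM}\label{thm:size}
For every $0<\eps<1$ there are $\eta>0$ and $k_0$ such that the following holds for each $k\ge k_0$. There are acyclic three-commodity networks, with arbitrarily large numbers $N$ of arcs, on which every formulation that represents $\Phi$ within a factor $(1-\eps)k$ has size at least $N^{\eta k}$.
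\end{THM}
\begin{PROOF}
As before, we take $\eps<1/4$ rational and prove the claim for $\varrho=(1-4\eps)k$. Fix the system of Lemma \ref{le:xor}, and let $m$ be large.

\emph{The network.} Let $\Gamma$ be the CSP with $\nu$ variables over the alphabet $\{1,\dots,m\}^\ell$ that has, for each equation, a constraint on the same three variables accepting \emph{every} assignment. Use the block of $\Gamma$ at scale 1, with relief bundles for all $n=km^{3\ell}$ items. There are at most $n+n^\tau$ tracks. The number of bundles and their total capacity are both $O(n^\tau)$, with constants depending on $k$ and $\eps$. Hence $n\le N\le m^{4\ell\tau}$ for large $m$.

Let $Q$ be a formulation of size $R$ satisfying \eqref{eq:rep}, and put
\[
K\ \doteq\ \{\beta\in[0,1]^n:\ (x(\beta,0),\,1+\eps)\in Q\}.
\]
The map $\beta\mapsto x(\beta,0)$ is affine. Appending the diagonal entries $\beta_i$ and $1-\beta_i$ to $\mathcal A$ shows that $K$ has the form in (F1), with $r=R+2n$.

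\emph{Points of $K$.} A string $z\in\{0,1\}^m$ decodes a letter $(i_1,\dots,i_\ell)$ as $(z_{i_1},\dots,z_{i_\ell})\in\mathbb F_2^\ell$. Let $\Gamma_z$ be the CSP in which each constraint accepts only those assignments that decode to a solution of its equation. Since $\sat\le\delta k$, the value of $\Gamma_z$ is at most $\delta$. Its items and tracks are among those of $\Gamma$. Set $\beta^z_i=0$ if $i$ is an item of $\Gamma_z$, and $\beta^z_i=1$ otherwise. Lemmas \ref{le:cover}(b) and \ref{le:up} give $\Phi(x(\beta^z,0))\le1+\eps$. Hence $\beta^z\in K$.

\emph{Inequalities valid for $K$.} Let $I\subseteq\{1,\dots,m\}$ have $\ell\nu$ elements. List them in increasing order and cut the list into $\nu$ letters. This is a satisfying assignment of $\Gamma$; let $F_I$ be the set of $k$ items that agree with it. For $\beta\in K$, Lemmas \ref{le:cover}(a) and \ref{le:low} together with \eqref{eq:rep} give
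\[
\sum_{i\in F_I}(1-\beta_i)\ \le\ \Phi(x(\beta,0))+\eps k\ \le\ (1-4\eps)(1+\eps)k+\eps k\ \le\ (1-2\eps)k .
\]

\emph{Slacks.} At $\beta^z$ the left-hand side equals $\sat(z_I)$, so the slack is $f(z_I)$. By (F1), (F2) and Lemma \ref{le:xor},
\[
R+2km^{3\ell}+1\ \ge\ C_f\,(m/\log m)^{\alpha'k/4}.
\]
Take $k_0$ large enough for Lemma \ref{le:xor}, and with $\alpha'k_0/5>3\ell$. For $k\ge k_0$ and all large $m$ we get $R\ge m^{\alpha'k/5}\ge N^{\eta k}$, where $\eta=\alpha'/(20\ell\tau)$.
\end{PROOF}

\noindent{\bf Discussion points.}

\noindent(1) Theorem \ref{thm:size} concerns formulations that are accurate on all of $P$. It does not bound the number of cuts needed in one run with one cost vector. It gives a precise form, for this impact function, to the concern in \cite{BS} that an explicit representation of $\Phi$ may be too large to use.

\medskip\noindent(2) Theorems \ref{thm:hard} and \ref{thm:two} apply to every algorithm, and so to every choice of boosting and separation kernel. They are worst-case statements and are consistent with the good empirical behavior reported in \cite{BS}. They show that, unless P $=$ NP, a polynomial-time guarantee of such behavior must restrict $k$ or use more structure than acyclicity and a bounded number of commodities.

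\end{document}
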